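# Sharp Limits on Inertia for the Constant-Step Sub-Gradient Extra-Gradient Method with a Shortened Second Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial sub-gradient extra-gradient method with a constant stepsize $\zeta$, an inertial factor $\vartheta\in[0,1)$, and a second step of size $\mu\zeta$, $0<\mu<1$, taken over a half-space. The parameter condition of ur Rehman et al. requires $\vartheta<1/3$ and bounds $\mu$ from above. We show that, beyond $1/3$, the half-space also forces a lower bound. The method converges weakly on all solvable convex programs with a continuous objective if and only if $\mu>[3\vartheta-1]_+^2/(9\vartheta^2+2\vartheta+1)$. For monotone equilibrium problems, under Lipschitz-type and standard continuity assumptions, small stepsizes guarantee convergence if and only if, in addition, $\mu<2(1-\vartheta)^2/(2\vartheta^2-\vartheta+1)$. On this class the bound $1/3$ can therefore be raised to $(3+2\sqrt5)/11=0.679\ldots$, and no further. With Nesterov's inertial factors, the rate $O(n^{-2})$ is guaranteed for convex programs exactly when $\mu\ge1/3$. For $\vartheta>2/3$ and small $\mu$, the method can cycle on a linear program in $\mathbb R^3$.

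**Keywords:** sub-gradient extra-gradient method; inertial methods; monotone equilibrium problems; sharp parameter bounds; periodic orbits

## 1. Introduction

Equilibrium problems [1] contain convex programs, saddle point problems and variational inequalities as special cases. The extra-gradient method [2,3] solves them by two proximal steps over the feasible set. Censor, Gibali and Reich [4] observed, for variational inequalities, that a supporting half-space can replace the feasible set in the second step. Dadashi, Iyiola and Shehu [5] used a version for equilibrium problems in which the second step is also shortened by a factor $\mu<1$. Ur Rehman et al. [6] added inertia. They take stepsizes below $1/L$, where $L$ is a Lipschitz-type constant, and require

$$0\le\vartheta<\frac13,\qquad 0<\mu<\frac{1-3\vartheta}{(1-\vartheta)^2}.\tag{1}$$

The number $1/3$ goes back to the inertial proximal method of Alvarez and Attouch [7]. For convex minimization, that method converges for every $\vartheta<1$ [8]. For monotone problems, larger inertia is usually obtained by averaging the new iterate with the extrapolated point. Attouch and Cabot [9] allow any relaxation parameter below

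$$\mu_+(\vartheta)=\frac{2(1-\vartheta)^2}{2\vartheta^2-\vartheta+1}.$$

Boţ, Sedlmayer and Vuong [10] obtain this bound, divided by $1+\zeta L$, for Tseng's method, and Cortild and Peypouquet [11] test the tightness of such conditions numerically on rotations. Sufficient conditions for other inertial sub-gradient extra-gradient schemes for equilibrium problems, some with relaxation or correction terms, are given in [12–14]. In [9–11], every $\vartheta<1$ becomes admissible once the update is shortened enough. Since (1) also trades inertia against $\mu$, one might expect the same of the method of [6].

In this article we show that this expectation is false, and we determine how far (1) can be improved for constant parameters. The obstruction is a second curve,

$$\mu_-(\vartheta)=\frac{[3\vartheta-1]_+^2}{9\vartheta^2+2\vartheta+1},\qquad [x]_+=\max\{x,0\}.$$

The method converges on all convex programs exactly when $\mu>\mu_-(\vartheta)$ (Theorem 1). For monotone Lipschitz-type equilibrium problems and small stepsizes, the exact condition is $\mu_-(\vartheta)<\mu<\mu_+(\vartheta)$, and this window closes at $\vartheta=(3+2\sqrt5)/11$ (Theorem 3). If all stepsizes below $1/L$ must be allowed, the curve in (1) cannot be crossed (Theorem 5). The formula for $\mu_+$ is that of [9]. To our knowledge, the lower threshold and the resulting limit on inertia are new. Our counterexamples are monotone, so they also apply to the pseudo-monotone class of [6]. Our convergence results assume monotonicity.

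Some of the techniques are borrowed. Combining convexity inequalities at different iterates, and building functions from interpolation data, are standard in the worst-case analysis of first-order methods [15,16]. Cycles on roots of unity were used for the heavy-ball method in [17], and matching certificates and rotating orbits for unconstrained gradient methods are developed in [18]. The proof of Theorem 2(i) adapts the energy argument for accelerated proximal methods [19,20].

Section 2 collects the preliminaries. Section 3 states the algorithm and determines its convergence region. Section 4 treats variational inequalities, and Section 5 illustrates the thresholds.

## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathbb E$, with metric projection $P_K$ and normal cone $N_K$. The subdifferential of $f(x,\cdot)$ at $y$ is $\partial_2f(x,y)$. We regard $\mathbb C^d$ as a real space with $\langle x,y\rangle=\operatorname{Re}\sum_j x_j\bar y_j$.

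**Definition 1** ([1])**.** *For $f:\mathbb E\times\mathbb E\to\mathbb R$, the solution set $EP(f,K)$ of the equilibrium problem consists of all $u^*\in K$ such that $f(u^*,y)\ge0$ for every $y\in K$.*

**Definition 2.** *A convex program is an equilibrium problem with $f(x,y)=g(y)-g(x)$, where $g:\mathbb E\to\mathbb R$ is convex and continuous and attains its minimum on $K$.*

**Lemma 1** ([7])**.** *Let $h_n,c_n\ge0$, $\sum c_n<\infty$ and $0\le\vartheta<1$. If $h_{n+1}\le h_n+\vartheta(h_n-h_{n-1})+c_n$, then $\{h_n\}$ converges.*

**Lemma 2** ([21])**.** *Let $S\subset\mathbb E$ be nonempty. If $\lim\|u_n-x\|$ exists for all $x\in S$ and all weak cluster points of $\{u_n\}$ lie in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

The next lemma is an elementary form of convex interpolation; compare [16].

**Lemma 3.** *Let finitely many triples $(x_i,\xi_i,g_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy $g_j>g_i+\langle\xi_i,x_j-x_i\rangle$ for $i\ne j$. Put*

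$$g^{(q)}(x)=\max_i\{g_i+\langle\xi_i,x-x_i\rangle+\sigma\|x-x_i\|^q\},\qquad q=1,2.$$

(i) *For small $\sigma>0$, $g^{(1)}(x_i)=g_i$ and $\partial g^{(1)}(x_i)$ is the closed ball of radius $\sigma$ about $\xi_i$.*

(ii) *There is a strongly convex $C^\infty$ function $g$ with Lipschitz gradient such that $\nabla g(x_i)=\xi_i$ for all $i$.*

**Proof.** For small $\sigma$, only the $i$th term is active near $x_i$. This gives (i). For (ii), convolve $g^{(2)}$ with an even mollifier of small support. Near each $x_i$ this only adds a constant. The other properties hold because $g^{(2)}-\sigma\|\cdot\|^2$ is convex and Lipschitz. □

**Assumption 1.** *The bifunction $f$ satisfies the following conditions.*

$f_1$. *$EP(f,K)\neq\emptyset$, and $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in K$.*

$f_2$. *For some $L\ge0$ and all $x,y,z\in\mathbb E$,*
$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2.$$

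$f_3$. *$f(\cdot,y)$ is sequentially weakly upper semicontinuous on $K$ for each $y\in K$.*

$f_4$. *$f(x,\cdot)$ is convex and continuous on $\mathbb E$ for each $x\in\mathbb E$.*

The usual Lipschitz-type condition with constants $L_1,L_2$ gives $f_2$ with $L=2\max\{L_1,L_2\}$. Convex programs satisfy Assumption 1 with $L=0$.

## 3. The Inertial Sub-Gradient Extra-Gradient Method and Its Convergence Region

---

**Algorithm 1** (the method of [6] with constant parameters)

**Initialization:** Choose $u_{-1},u_0\in\mathbb E$, $\zeta>0$, $\mu\in(0,1)$ and $\vartheta\in[0,1)$.

**Step 1:** Put $t_n=u_n+\vartheta(u_n-u_{n-1})$ and
$$v_n=\arg\min_{y\in K}\{\zeta f(t_n,y)+\tfrac12\|t_n-y\|^2\}.$$
Select $\omega_n\in\partial_2f(t_n,v_n)$ with $\eta_n:=t_n-\zeta\omega_n-v_n\in N_K(v_n)$, and put $\Pi_n=\{y\in\mathbb E:\langle\eta_n,y-v_n\rangle\le0\}$.

**Step 2:** Compute
$$u_{n+1}=\arg\min_{y\in\Pi_n}\{\mu\zeta f(v_n,y)+\tfrac12\|t_n-y\|^2\},$$
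increase $n$ by one and return to Step 1.

---

**Remark 1.** *The optimality condition for $v_n$ provides a suitable $\omega_n$, and then $K\subset\Pi_n$. There is no choice to make when $f(t_n,\cdot)$ is differentiable. In [6] the stepsize is updated by an explicit formula. We keep it constant and make no claim about that formula.*

An *orbit* is any triple of sequences $\{t_n\},\{u_n\},\{v_n\}$ produced by Algorithm 1. We say that it *converges* if all three converge weakly to the same point of $EP(f,K)$. We write $F=\zeta f$, $\tau=\zeta L/2$, $\gamma=1-\vartheta$ and

$$\begin{aligned}
a_n&=u_{n+1}-u_n, & p_n&=t_n-u_{n+1}=\vartheta a_{n-1}-a_n,\\
w_n&=u_{n+1}-v_n, & d_n&=t_n-v_n=p_n+w_n,\\
e_n&=\|a_n\|^2+\|w_n\|^2,\quad & s_n&=v_n-v_{n-1}=a_n+w_{n-1}-w_n.
\end{aligned}\tag{2}$$

The letter $C$ denotes constants depending only on $\vartheta$ and $\mu$.

The algorithm depends on $\zeta$ and $f$ only through $\zeta f$, so we construct all examples with $\zeta=1$. By the optimality conditions, sequences $u_n\in\mathbb E$ and $v_n\in K$ then define an orbit whenever

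$$d_n=\omega_n+\eta_n,\qquad p_n=\mu\omega_n'+\nu_n\eta_n,\qquad \langle\eta_n,w_n\rangle\le0,\qquad \nu_n\langle\eta_n,w_n\rangle=0\tag{3}$$

for some $\omega_n\in\partial_2f(t_n,v_n)$, $\omega'_n\in\partial_2f(v_n,u_{n+1})$, $\eta_n\in N_K(v_n)$ and $\nu_n\ge0$.

Assumption 1 is in force in the next three lemmas.

**Lemma 4.** *For all $y\in\Pi_n$, and in particular for all $y\in K$,*

$$\langle d_n,y-v_n\rangle\le F(v_n,y)+\tau(\|d_n\|^2+\|y-v_n\|^2),\tag{4}$$

$$\langle p_n,y-u_{n+1}\rangle+\mu\langle d_n,w_n\rangle\le\mu F(v_n,y)+\tau(\|d_n\|^2+\|w_n\|^2).\tag{5}$$

**Proof.** For $y\in\Pi_n$ we have $\langle d_n,y-v_n\rangle\le\zeta\langle\omega_n,y-v_n\rangle\le F(t_n,y)-F(t_n,v_n)$, and $f_2$ gives (4). The optimality of $u_{n+1}$ gives $\langle p_n,y-u_{n+1}\rangle\le\mu F(v_n,y)-\mu F(v_n,u_{n+1})$. Adding $\mu$ times (4) at the point $u_{n+1}$ yields (5). □

**Lemma 5.** *If $\sum e_n<\infty$, then the orbit converges.*

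**Proof.** Let $u^*\in EP(f,K)$ and $h_n=\|u_n-u^*\|^2$. Then

$$\begin{aligned}h_{n+1}&\le\|t_n-u^*\|^2+2\langle p_n,u^*-u_{n+1}\rangle\\&=h_n+\vartheta(h_n-h_{n-1})+\vartheta(1+\vartheta)\|a_{n-1}\|^2+2\langle p_n,u^*-u_{n+1}\rangle.\end{aligned}$$

Since $F(v_n,u^*)\le0$, inequality (5) bounds the last term above by a summable sequence. By Lemma 1, $\{h_n\}$ converges. Thus the orbit is bounded, and $a_n,w_n,p_n,d_n\to0$. Now (5) gives

$$\liminf_{n\to\infty}f(v_n,y)\ge0\qquad(y\in K).\tag{6}$$

By $f_3$, every weak cluster point is a solution, and Lemma 2 applies. □

Define $k>0$, $\delta$ and $\alpha$ by

$$\frac1\mu=1+\frac4k+\frac{4\gamma}{k^2},\qquad \delta=k+1-3\vartheta,\qquad \alpha=4k(\gamma+\mu\vartheta).\tag{7}$$

The right-hand side of the first equation decreases from $\infty$ to $1$, so $k$ exists and is unique. If $\vartheta>1/3$, its value at $k=3\vartheta-1$ is $1/\mu_-(\vartheta)$. Hence $\delta>0$ if and only if $\mu>\mu_-(\vartheta)$.

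**Lemma 6.** *Let $\mu>\mu_-(\vartheta)$ and $u^*\in EP(f,K)$. Put $\xi_n=\gamma(u_{n+1}-u^*)+\vartheta a_n$, $r_n=2\vartheta(a_n-a_{n-1})+kw_{n-1}$ and*

$$\begin{aligned}V_n&=2\|\xi_n\|^2+2\vartheta(\vartheta+\delta)\|a_n\|^2+k(k+2\gamma)\|w_n\|^2,\\ D_n&=\|r_n\|^2+2k\gamma\|s_n\|^2+2\delta\gamma\|a_n\|^2.\end{aligned}$$

*Then, for $n\ge1$,*

$$V_n-V_{n-1}+D_n\le\alpha F(v_n,v_{n-1})+C\tau(e_n+e_{n-1}).\tag{8}$$

**Proof.** Take (5) at $y=v_n$, $v_{n-1}$ and $u^*$ with the weights $k^2+4k\gamma$, $4k\vartheta$ and $4\gamma$. By (7), these weights sum to $k^2/\mu$. Add (4) at $y=v_{n-1}$ with the weight $4k\gamma$. Since $F(v_n,u^*)\le0$, the resulting right-hand side is at most that of (8).

Drop the index $n$ and let a prime denote the index $n-1$. On the left-hand side the terms in $\langle p,w\rangle$ cancel, leaving

$$S=k^2\|w\|^2-4k\gamma\langle w,s\rangle-4k\langle p,a+w'\rangle-4\gamma\langle p,u_{n+1}-u^*\rangle.$$

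Because $s+w=a+w'$ and $\xi'=\xi+p$, we have

$$\begin{aligned}-2\langle w,s\rangle&=\|s\|^2+\|w\|^2-\|a+w'\|^2,\\ -4\gamma\langle p,u_{n+1}-u^*\rangle&=2\|\xi\|^2-2\|\xi'\|^2+2\|p\|^2+4\vartheta\langle p,a\rangle.\end{aligned}$$

Substituting $p=\vartheta a'-a$ gives

$$S=2\|\xi\|^2-2\|\xi'\|^2+k(k+2\gamma)\|w\|^2+2k\gamma\|s\|^2+R,$$

where

$$\begin{aligned}R={}&\big(2k(1+\vartheta)+2-4\vartheta\big)\|a\|^2-4\vartheta(k+\gamma)\langle a,a'\rangle+2\vartheta^2\|a'\|^2\\&+4k\vartheta\langle a-a',w'\rangle-2k\gamma\|w'\|^2\\
={}&\|r\|^2-k(k+2\gamma)\|w'\|^2+2\vartheta(\vartheta+\delta)(\|a\|^2-\|a'\|^2)\\&+2\delta\gamma\|a\|^2+2\delta\vartheta\|a-a'\|^2.\end{aligned}$$

Thus $S=V_n-V_{n-1}+D_n+2\delta\vartheta\|a-a'\|^2$, and (8) follows. □

**Theorem 1.** *Let $\zeta>0$, $\mu\in(0,1)$ and $\vartheta\in[0,1)$.*

(i) *Every orbit of Algorithm 1 on every convex program converges if and only if $\mu>\mu_-(\vartheta)$.*

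(ii) *If $\mu<\mu_-(\vartheta)$, there are a full-dimensional polytope $K\subset\mathbb R^4$ and a strongly convex $C^\infty$ objective with Lipschitz gradient for which some orbit has periodic, nonconstant $\{u_n\}$ and $\{v_n\}$.*

**Proof.** *Convergence.* Let $\mu>\mu_-(\vartheta)$. Here $\tau=0$, and $F(v_n,v_{n-1})=\zeta(g(v_{n-1})-g(v_n))$ telescopes. Since $g$ is bounded below on $K$, (8) gives $\sum D_n<\infty$. Hence $\{a_n\}$ and $\{r_n\}$ are square-summable, and so is $\{w_n\}$. Lemma 5 applies.

*Rotating sequences.* Let $z=e^{i\phi}$ with $0<\phi<\pi$. If $u_{n+1}=z^nU$, then $t_n=Tu_{n+1}$, where

$$\begin{gathered}T=(1+\vartheta)z^{-1}-\vartheta z^{-2}=A-iB,\\ A=\vartheta+(1+\vartheta)\cos\phi-2\vartheta\cos^2\phi,\qquad B=(1+\vartheta-2\vartheta\cos\phi)\sin\phi>0.\end{gathered}\tag{9}$$

Suppose that $\mu\le\mu_-(\vartheta)$, so that $\vartheta>1/3$. The maximum of $A$ is attained at $\cos\phi=(1+\vartheta)/(4\vartheta)$ and equals

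$$\frac{9\vartheta^2+2\vartheta+1}{8\vartheta}=\frac1{1-\mu_-(\vartheta)}.$$

As $A\to1$ when $\phi\to0$, we can choose $\phi$ with $(1-\mu)A=1$. Take $K=\{0\}\subset\mathbb C$ and $g(x)=A|x|$. Then (3) holds with

$$u_{n+1}=z^n,\quad v_n=0,\quad\omega_n=\omega_n'=Az^n,\quad\eta_n=-iBz^n,\quad\nu_n=1.\tag{10}$$

This orbit does not converge, which completes (i).

*A smooth example.* If $\mu<\mu_-(\vartheta)$, choose a root of unity $z$ with $(1-\mu)A>1$ and a number $H$ with $A<H<(A-1)/\mu$. For small $\varepsilon>0$, define in $\mathbb C^2$

$$U=(1,3\varepsilon/T),\qquad W=(0,\varepsilon),\qquad N=\big(-iB+\varepsilon^2(1-3\operatorname{Re}T^{-1}),\ \varepsilon\big),$$

$$\nu=\frac{\langle(T-1)U,iU\rangle}{\langle N,iU\rangle},\qquad \Omega=TU-W-N,\qquad \Omega'=\frac{(T-1)U-\nu N}{\mu}.$$

Then $\langle N,U-W\rangle=0$, $\langle\Omega',iU\rangle=0$, and the second coordinate of $\Omega$ is $\varepsilon$. As $\varepsilon\to0$, we have $\nu\to1$, $\Omega\to(A,0)$ and $\Omega'\to((A-1)/\mu,0)$. Fix $\varepsilon\in(0,1)$ so small that $\nu>0$, $\langle\Omega',U\rangle>H$ and

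$$\langle\Omega,z^jU-W\rangle<H<\langle\Omega',U-z^jW\rangle\qquad\text{for all }j.$$

For $z^j\neq1$ we also have

$$\begin{aligned}\langle\Omega,z^jW-W\rangle&=(\cos j\phi-1)\varepsilon^2<0,\\ \langle\Omega',z^jU-U\rangle&=(\cos j\phi-1)\langle\Omega',U\rangle<0.\end{aligned}$$

These are the hypotheses of Lemma 3 for the triples $(z^jW,z^j\Omega,0)$ and $(z^jU,z^j\Omega',H)$. Let $g$ be given by Lemma 3(ii), and put

$$K=\{x\in[-1,1]^4:\ \langle z^jN,x\rangle\le\varepsilon^2\text{ for all }j\}.$$

The origin is an interior point of $K$. Since $\langle z^jN,z^nW\rangle=\varepsilon^2\cos((j-n)\phi)$, we have $z^nW\in K$ and $z^nN\in N_K(z^nW)$. Hence (3) holds with $\nu_n=\nu$ and

$$(u_{n+1},v_n,\omega_n,\omega_n',\eta_n)=z^n(U,W,\Omega,\Omega',N).\qquad\square$$

**Remark 2.** *The failure is caused by the half-space. If $\Pi_n$ is replaced by $K$, then on a convex program $\{u_n\}$ is the inertial proximal sequence with stepsize $\mu\zeta$, which converges weakly for all $\mu>0$ and $\vartheta<1$ [8].*

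*Storing a fixed number $m$ of earlier half-spaces does not remove the failure for small $\mu$. Given $\vartheta>1/3$, choose a root of unity with $\phi<\pi/m$ and $A>1$, and let $\mu<1-1/A$. For $1\le j\le m$ we have $\langle z^{-j}N,U\rangle\to-B\sin j\phi<0$ as $\varepsilon\to0$. So for small $\varepsilon$ the orbit above also satisfies $u_{n+1}\in\Pi_{n-1}\cap\dots\cap\Pi_{n-m}$.*

The limiting value $\mu_-(1)=1/3$ decides whether the method can be accelerated.

**Theorem 2.** *Let $\zeta>0$ and $\mu\in(0,1)$, and replace $\vartheta$ in Algorithm 1 by $\vartheta_n=1-3/(n+b)$, where $b\ge3$.*

(i) *If $\mu\ge1/3$, then $g(v_n)-\min_Kg=O(n^{-2})$ for every orbit on every convex program.*

(ii) *If $\mu<1/3$, there is a nonsmooth convex program in $\mathbb R^4$ on which, for every sufficiently large $b$, some orbit has $g(v_n)-\min_Kg$ equal to a positive constant.*

**Proof.** (i) Lemma 4 does not depend on how $t_n$ is formed. Let $u^*$ be a minimizer, and put

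$$\theta_n=\frac{n+b}2,\quad c=\frac\mu{1-\mu},\quad \Delta_n=g(v_n)-g(u^*),\quad x_n=u_{n+1}-u^*+(\theta_n-1)a_n.$$

Since $\vartheta_n=(\theta_{n-1}-1)/\theta_n$, we have $x_{n-1}=x_n+\theta_np_n$. Add (5) at $y=v_{n-1}$, $u^*$ and $v_n$ with the weights $\theta_n(\theta_n-1)$, $\theta_n$ and $c\theta_n^2$. Using $\mu(1+c)=c$, we obtain

$$c\theta_n^2\|w_n\|^2-\theta_n\langle p_n,x_n+(\theta_n-1)w_{n-1}\rangle\le\mu\zeta\big(\theta_n(\theta_n-1)\Delta_{n-1}-\theta_n^2\Delta_n\big).$$

The second term on the left, with its sign, equals

$$\tfrac12\big(\|x_n\|^2-\|x_{n-1}\|^2+\|\theta_np_n-(\theta_n-1)w_{n-1}\|^2-(\theta_n-1)^2\|w_{n-1}\|^2\big).$$

Now $c\ge1/2$ and $(\theta_n-1)^2\le\theta_n(\theta_n-1)\le\theta_{n-1}^2$. Hence $\mu\zeta\theta_n^2\Delta_n+\frac12\|x_n\|^2+c\theta_n^2\|w_n\|^2$ is non-increasing, which proves (i).

(ii) Construct the data of Theorem 1(ii) with $\vartheta=1$ and $z=e^{i\pi/3}$, for which $A=3/2$. Take $g=g^{(1)}$ from Lemma 3. Since $\langle\Omega,W\rangle>0$ and $\langle\Omega',U\rangle>H$, we have $g(0)<0=g(v_n)$ for small $\sigma$.

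Keep $u_n,v_n,\eta_n,\nu_n$ and replace the inertial factor $1$ by $\vartheta_n$. This moves $t_n$ by a vector $\chi_n$ whose norm is $O(1/b)$, uniformly in $n$. Add $\chi_n$ to $\omega_n$ and $\chi_n/\mu$ to $\omega'_n$. For large $b$ these remain subgradients by Lemma 3(i), so (3) still holds. □

For a general bifunction, the terms $F(v_n,v_{n-1})$ in (8) do not telescope. We control their sum through the mean velocity of the orbit over long time intervals.

**Theorem 3.** *Let $\mu\in(0,1)$ and $\vartheta\in[0,1)$. The following statements are equivalent.*

(i) *There is $h_0=h_0(\vartheta,\mu)>0$ such that every orbit of Algorithm 1 converges whenever Assumption 1 holds and $\zeta L\le h_0$.*

(ii) *$\mu_-(\vartheta)<\mu<\mu_+(\vartheta)$.*

*A value of $\mu$ with these properties exists if and only if $\vartheta<(3+2\sqrt5)/11$.*

**Proof.** **(ii) implies (i).** Let $\tau\le\varepsilon^3$, where $\varepsilon\in(0,1)$ will be chosen in terms of $\vartheta$ and $\mu$. Put $\Phi_0=0$ and $\Phi_n=\sum_{i=1}^nF(v_{i-1},v_i)$. For $M\ge1$, put

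$$Z=\sum_{n=0}^Me_n,\qquad \mathcal D=\sum_{n=1}^MD_n,\qquad\Gamma=-\Phi_M.$$

The symbol $C'$ denotes constants that may depend on $\varepsilon$, the problem and the orbit, but not on $M$. We write $X\preceq Y$ if $X\le Y+C\sqrt\varepsilon Z+C'$, and $X\simeq Y$ if both $X\preceq Y$ and $Y\preceq X$.

*Step 1: reduction.* We have

$$V_M+\mathcal D\le\alpha\Gamma+C\tau Z+C',\qquad Z\le C(V_M+\mathcal D)+C',\qquad\Gamma\le CZ+C'.\tag{11}$$

The first inequality follows from (8) and monotonicity. The second follows from the definitions of $r_n$, $D_n$ and $V_M$. The third follows from (4) with $y=v_{n+1}$.

If $\varepsilon$ is small and $\{\Phi_n\}$ is bounded below, the first two inequalities give $\sum e_n<\infty$, and Lemma 5 applies. By the third, it is therefore enough to bound $Z$ uniformly over those $M$ for which

$$\Phi_M=\min_{0\le n\le M}\Phi_n.\tag{12}$$

Fix such an $M$. For $0\le n\le M$ put $(\hat v_n,\hat\Phi_n)=(v_n,\Phi_n)$, and extend these sequences to $\mathbb Z$ so that they are constant for $n\le0$ and for $n\ge M$. Put $\hat s_n=\hat v_n-\hat v_{n-1}$. Then $\sum_{n\in\mathbb Z}\|\hat s_n\|^2\le CZ$.

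*Step 2: comparison with distant iterates.* The weights $\pi_j=\varepsilon^2(1-\varepsilon)^{j-1}$, $j\ge1$, satisfy

$$\sum\pi_j=\varepsilon,\qquad\sum j\pi_j=1,\qquad\sum j^3\pi_j\le6\varepsilon^{-2}.$$

Define

$$y_n^+=\sum_j\pi_j(\hat v_{n+j}-\hat v_n),\qquad y^-_n=\sum_j\pi_j(\hat v_n-\hat v_{n-j}),\qquad[x,y]=\sum_{n=1}^M\langle x_n,y_n\rangle.$$

By the definition of $\Phi$ and monotonicity, $F(\hat v_i,\hat v_{i\pm1})\le\hat\Phi_{i\pm1}-\hat\Phi_i$. Let $\sigma^\pm_{n,j}$ be the sum of $\|\hat s_i\|^2$ over the $j$ steps between $n$ and $n\pm j$. The Cauchy–Schwarz inequality and repeated use of $f_2$ along these steps give

$$\|\hat v_{n\pm j}-\hat v_n\|^2\le j\sigma^\pm_{n,j},\qquad F(\hat v_n,\hat v_{n\pm j})\le\hat\Phi_{n\pm j}-\hat\Phi_n+\tau j^2\sigma^\pm_{n,j}.\tag{13}$$

Moreover, $\sum_n\sigma^\pm_{n,j}\le CjZ$. By telescoping and (12),

$$\sum_{n=1}^M(\hat\Phi_{n-j}-\hat\Phi_n)\le j\Gamma,\qquad\sum_{n=1}^M(\hat\Phi_{n+j}-\hat\Phi_n)=-j\Gamma-\sum_{n=1}^j\hat\Phi_n.$$

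To handle the last sum, choose $J$ with $(1-\varepsilon)^J\le\varepsilon$. By (11) and (12),

$$-\sum_j\pi_j\sum_{n=1}^j\hat\Phi_n=-\varepsilon\sum_{n\ge1}(1-\varepsilon)^{n-1}\hat\Phi_n\le\max_{0\le n\le J}|\Phi_n|+\varepsilon\Gamma\preceq0.$$

Now take (4) at $y=\hat v_{n+j}$ and (5) at $y=\hat v_{n\pm j}$. Multiply each by $\pi_j$, and sum over $j\geq1$ and $1\le n\le M$. By (13), the terms containing $\tau$ contribute at most $C\tau\varepsilon^{-2}Z\le C\varepsilon Z$. The terms $\langle p_n,w_n\rangle$ and $\langle d_n,w_n\rangle$ also contribute at most $C\varepsilon Z$. Therefore

$$[d,y^+]\preceq-\Gamma,\qquad[p,y^+]\preceq-\mu\Gamma,\qquad-[p,y^-]\preceq\mu\Gamma.\tag{14}$$

*Step 3: the mean velocity.* The sequences $y^\pm$ are averages of $\hat s$:

$$\begin{aligned}y^+_{n-1}&=\varepsilon\sum_{i\ge0}(1-\varepsilon)^i\hat s_{n+i}=\varepsilon\hat s_n+(1-\varepsilon)y_n^+,\\ y_n^-&=\varepsilon\sum_{i\ge0}(1-\varepsilon)^i\hat s_{n-i}=\varepsilon\hat s_n+(1-\varepsilon)y^-_{n-1}.\end{aligned}\tag{15}$$

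Hence, with sums over $\mathbb Z$,

$$\sum\|y_n^\pm\|^2\le CZ,\qquad\sup_n\|y_n^\pm\|^2\le C\varepsilon Z,\qquad\sum\|y^\pm_n-y^\pm_{n-1}\|^2\le C\varepsilon^2Z.\tag{16}$$

Put $\rho=[s,y^-]$. By (15), also $\rho=\sum\langle\hat s_n,y^+_{n-1}\rangle$, so (16) gives $[s,y^+]\simeq\rho$. Pairing the first line of (15) with $y^+_{n-1}$ and summing gives $\sum\|y_n^+\|^2\le\varepsilon\rho+(1-\varepsilon)\sum\|y_n^+\|^2$. Thus

$$[y^+,y^+]\le\rho.\tag{17}$$

Summation by parts and (16) show that $\sum_{n=1}^M\langle x_n-x_{n-1},y_n^\pm\rangle\simeq0$ for $x=a$ and for $x=w$. In view of (2), it follows that

$$[a,y^\pm]\simeq\rho,\qquad[p,y^\pm]\simeq-\gamma\rho,\qquad[r,y^+]\simeq k[w,y^+].$$

Insert these relations into (14) and use $w=d-p$. With $\beta=\gamma(1-\mu)/\mu$, we obtain

$$\Gamma\simeq\frac\gamma\mu\rho,\qquad[r,y^+]\preceq-k\beta\rho.\tag{18}$$

*Step 4: conclusion.* By (17), $[x,x]\ge2\lambda[x,y^+]-\lambda^2\rho$ for every sequence $x$ and every real $\lambda$. Apply this with $(x,\lambda)=(s,1)$, $(a,1)$ and $(r,-k\beta)$. Together with (18), this gives $\Lambda\rho\preceq\mathcal D$ and $\alpha\Gamma\simeq\Lambda_0\rho$, where

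$$\Lambda=k^2\beta^2+2\gamma(k+\delta),\qquad\Lambda_0=\frac{\alpha\gamma}\mu=4k\gamma(1+\beta).$$

By (7), $k^2\beta=4\gamma(k+\gamma)$. Consequently

$$\Lambda-\Lambda_0=2\gamma(2\gamma\beta+1-3\vartheta)=4\gamma^3\Big(\frac1\mu-\frac1{\mu_+(\vartheta)}\Big)>0.$$

Hence $\alpha\Gamma\preceq(\Lambda_0/\Lambda)\mathcal D$ with $\Lambda_0/\Lambda<1$. The first two inequalities of (11) now give $Z\le C\sqrt\varepsilon Z+C'$. Choosing $\varepsilon$ with $C\sqrt\varepsilon\le1/2$ bounds $Z$, as required. We may take $h_0=2\varepsilon^3$.

**(i) implies (ii).** Theorem 1 excludes $\mu\le\mu_-(\vartheta)$. Let $\mu\ge\mu_+(\vartheta)$. We use a slow rotation, coupled to a second coordinate so as to cover the case of equality. Fix $b\in(0,1/2]$ and, for small $h>0$, put

$$m=1-i(1-b^2)h,\qquad\lambda=1-i\mu hm.$$

Let $z=e^\chi$, with $\chi$ near $0$, be the root near $1$ of $z^2=\lambda((1+\vartheta)z-\vartheta)$. Taking logarithms gives $\log\lambda=\gamma\chi+\frac12\vartheta(1+\vartheta)\chi^2+O(|\chi|^3)$. Thus $\chi=-i\mu h/\gamma+O(h^2)$ and

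$$\gamma\log|z|=\mu h^2\Big(\frac\mu{\mu_+(\vartheta)}-1+b^2\Big)+O(h^3).$$

So $|z|>1$ for small $h$. Define

$$\kappa=\frac{1-\lambda-\mu m}\lambda,\qquad \ell=\frac{\mu(1-b^2)h}{\operatorname{Re}\kappa},\qquad X=\frac{ib\ell}\lambda,\qquad\nu=\mu m+i\ell\kappa.$$

The number $\nu$ is real. As $h\to0$, we have $\kappa\to-\mu$, $\ell/h\to-(1-b^2)$ and $\nu\to\mu$. Let $K=\mathbb C\times\{0\}\subset\mathbb C^2$ and $f(x,y)=\langle G(x),y-x\rangle$, where

$$G(x_1,x_2)=\Big(ihx_1-\frac{ib^2h}Xx_2,\ (X-b)x_1\Big).$$

This linear operator is monotone on $K$, and $0$ is a solution. Its norm tends to $b/(1-b^2)$, so Assumption 1 holds with $L=2b$ for small $h$. Direct substitution verifies (3) with

$$t_n=z^n(1,X),\quad u_{n+1}=\lambda t_n,\quad v_n=z^n(m,0),\quad\eta_n=z^n(0,b),\quad\nu_n=\nu.$$

The equation for $z$ ensures that $t_n=u_n+\vartheta(u_n-u_{n-1})$. This orbit is unbounded, and $b$ can be arbitrarily small, so (i) fails.

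Finally, every $\mu\in(0,1)$ satisfies (ii) when $\vartheta\le1/3$. For $\vartheta>1/3$ we have $\mu_-(\vartheta)<1$, and clearing denominators turns $\mu_-(\vartheta)<\mu_+(\vartheta)$ into $(1+\vartheta)(11\vartheta^2-6\vartheta-1)<0$. This is equivalent to $\vartheta<(3+2\sqrt5)/11$. □

## 4. Variational Inequality Problems

Let $G:\mathbb E\to\mathbb E$ be $L$-Lipschitz and let $f(x,y)=\langle G(x),y-x\rangle$. Then $f_2$ and $f_4$ hold, and $EP(f,K)$ is the solution set $VI(G,K)$ of the variational inequality. Algorithm 1 becomes

$$v_n=P_K(t_n-\zeta G(t_n)),\qquad u_{n+1}=P_{\Pi_n}(t_n-\mu\zeta G(v_n)).\tag{19}$$

**Corollary 1.** *Let $G$ be $L$-Lipschitz on $\mathbb E$ and monotone on $K$, with $VI(G,K)\ne\emptyset$. If $\mu_-(\vartheta)<\mu<\min\{1,\mu_+(\vartheta)\}$ and $\zeta L\le h_0(\vartheta,\mu)$, then every orbit of (19) converges.*

**Proof.** Condition $f_3$ was used only after (6), and Minty's argument replaces it, as in [6, Section 4]. By (6) and monotonicity, every weak cluster point $x$ satisfies $\langle G(y),y-x\rangle\ge0$ for all $y\in K$. Replace $y$ by $x+s(y-x)$, divide by $s$ and let $s\downarrow0$. This gives $x\in VI(G,K)$. □

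The examples of Theorem 1 use proximal steps on a nonlinear objective. The next result shows that a lower bound on $\mu$ is needed even for a constant operator, that is, for linear programming.

**Theorem 4.** *For every $\vartheta_0\in(2/3,1]$ there is $\sigma>0$ with the following property. If $\zeta>0$, $\vartheta\in[0,1)$, $|\vartheta-\vartheta_0|<\sigma$ and $0<\mu<\sigma$, then there are a polytope $K\subset\mathbb R^3$ and a constant operator $G\equiv c$ for which some orbit of (19) has periodic, nonconstant $\{u_n\}$ and $\{v_n\}$.*

**Proof.** *Step 1: motion around a triangle.* Let $z=e^{2\pi i/3}$, let $\triangle$ be the triangle with vertices $1,z,z^2$, and put $S_n=\sum_{0\le i<n}\vartheta^i$. Since $\vartheta_0>2/3$, we can fix $m$ such that $S_m>3$ at $\vartheta=\vartheta_0$. Define

$$x_n=1+(z-1)S_n/S_m\quad(0\le n\le m),\qquad x_{n+m}=zx_n\quad(n\in\mathbb Z).$$

These are $3m$ distinct points of $\partial\triangle$. Put $x_n'=x_n+\vartheta(x_n-x_{n-1})$ and $q_n=x_n'-x_{n+1}$. Call $n$ *active* if $m$ divides $n$. Then $q_n=0$ for inactive $n$, while

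$$q_{lm}=z^lq_0,\qquad q_0=\big((1-z)+\vartheta^m(1-\bar z)\big)/S_m.$$

Assume for now that $\vartheta=\vartheta_0$. Then $-\pi/6<\arg q_0\le0$, and $0<\arg x_1<\pi/6$ because $S_m>3$. So $q_0$ makes an angle less than $\pi/3$ with $x_1$. It also points out of $\triangle$ at $x_1$, where the outer normal has argument $\pi/3$. Hence, for a small fixed $\rho>0$, the three points

$$b_n=x_{n+1}-\rho q_n\qquad(n\text{ active})\tag{20}$$

lie in the interior of $\triangle$, and $\langle q_n,b_l-b_n\rangle<0$ for any two distinct ones.

*Step 2: supporting lines.* Shrink $\triangle$ slightly and intersect it with the three half-planes $\langle q_n,x-b_n\rangle\le0$. The points (20) lie in the relative interiors of three different sides of the resulting polygon. Mark them, and mark an interior point of each remaining side. Join consecutive marked points by parabolic arcs tangent to the sides. The arcs form the $C^1$ boundary of a strictly convex compact set $Q\subset\operatorname{int}\triangle$.

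Put $b_n=P_Q(x_n')$ for all $n$; this agrees with (20). The unique outer normal ray of $Q$ at $b_n$ meets $\partial\triangle$ only at $x_{n+1}$. Therefore the $3m$ points $b_n$ are distinct, and strict convexity gives

$$\langle x_n'-b_n,b_l-b_n\rangle<0\qquad(l\not\equiv n\bmod 3m).\tag{21}$$

For $\vartheta$ near $\vartheta_0$, keep the inactive $b_n$ fixed and define the active ones by (20). Then (21) persists with a uniform margin.

*Step 3: the third coordinate.* Let $\{y_n\}$ be the real $m$-periodic sequence of mean zero such that

$$y_n+\vartheta(y_n-y_{n-1})-y_{n+1}=\begin{cases}1-m,&n\text{ active},\\1,&n\text{ inactive}.\end{cases}$$

The right-hand side has mean zero. On sequences of mean zero, the operator on the left has the nonzero eigenvalues $(1-\lambda)(1-\vartheta/\lambda)$, where $\lambda^m=1$ and $\lambda\ne1$. So $\{y_n\}$ exists and is bounded uniformly in $\vartheta\in[0,1]$. For small $\mu$, define

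$$\kappa=\Big(\frac{\rho|q_0|^2}{m(1-\mu-\rho m\mu)}\Big)^{1/2},\qquad c=\Big(0,\frac\kappa{\sqrt\mu}\Big),\qquad u_n=(x_n,\sqrt\mu\,\kappa y_n)\in\mathbb C\times\mathbb R.$$

The number $\kappa$ has a positive limit as $(\vartheta,\mu)\to(\vartheta_0,0)$. We have $p_n-\mu c=(q_n,-\sqrt\mu\,\kappa m)$ for active $n$, and $p_n=\mu c$ otherwise. With a constant $H$ to be fixed below, put

$$\eta_n=\begin{cases}(1+\rho)(p_n-\mu c),&n\text{ active},\\(x_n'-b_n,-\sqrt\mu H),&n\text{ inactive},\end{cases}\qquad v_n=t_n-c-\eta_n,\qquad K=\operatorname{conv}\{v_n\}.$$

For active $n$ we have $w_n=(1-\mu)c+\rho(p_n-\mu c)$, so the choice of $\kappa$ gives

$$\frac{\langle\eta_n,w_n\rangle}{1+\rho}=\rho(|q_0|^2+\mu\kappa^2m^2)-(1-\mu)m\kappa^2=0.$$

For inactive $n$ we have $w_n=(1-\mu)c+\eta_n$, so

$$\langle\eta_n,w_n\rangle=|x_n'-b_n|^2+\mu H^2-(1-\mu)\kappa H.$$

Fix $H$ so large that this is negative for all $(\vartheta,\mu)$ close enough to $(\vartheta_0,0)$.

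Finally, $\eta_n=(x_n'-b_n,O(\sqrt\mu))$ and $v_n+c=(b_n,O(\sqrt\mu))$. By (21), $\eta_n\in N_K(v_n)$ for small $\mu$. Thus (3) holds, with $\nu_n=1/(1+\rho)$ for active $n$ and $\nu_n=0$ otherwise. □

**Corollary 2.** *There is $\bar\vartheta<1$ such that, for $\vartheta\in(\bar\vartheta,1)$, no choice of $\mu\in(0,1)$ and no positive bound on $\zeta L$ guarantee the convergence of (19) for all solvable variational inequalities with $G$ Lipschitz on $\mathbb E$ and monotone on $K$.*

**Proof.** Take $\sigma$ from Theorem 4 with $\vartheta_0=1$. For $\vartheta$ near $1$ we have $\mu_+(\vartheta)<\sigma$. Theorem 4 covers $\mu<\sigma$, and the linear example in the proof of Theorem 3 covers $\mu\ge\mu_+(\vartheta)$. □

The last theorem shows that some reduction of the stepsize is necessary in order to go beyond the curve in (1).

**Theorem 5.** *Let $\zeta>0$, $\vartheta\in[0,1)$ and $\mu\in(0,1)$, with $\mu>(1-3\vartheta)/(1-\vartheta)^2$. There are a closed convex cone $K\subset\mathbb R^3$, a strongly monotone $L$-Lipschitz operator $G$ on $\mathbb R^3$ with $\zeta L<1$, and an orbit of (19) for which $\{u_n\}$ does not converge.*

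**Proof.** The hypothesis forces $\vartheta>0$. With $T$ as in (9), we have $|T|^2=1+2\vartheta(1+\vartheta)(1-\cos\phi)$ and $|T-1|=|1-z|\,|1-\vartheta z|$. Hence

$$E:=|T|^2-1-(1-\mu)|T-1|^2=(\mu\gamma^2-1+3\vartheta)\phi^2+O(\phi^4).$$

Fix $\phi>0$ so small that $E>2\mu(|T|-1)^2$, $1<|T|<3$ and $|\arg T|<\pi/3$. For large $H$, put $\beta=(1-A)/(\mu H)$ and define in $\mathbb C\times\mathbb R$

$$u_{n+1}=(z^n,H),\qquad t_n=(Tz^n,H),\qquad q_n=\big(Tz^n/|T|,\ H+(1-\mu)\beta\big).$$

Let $S(0)=0$ and $S(t_n)=3q_n-2t_n$. The map $S$ multiplies the distances between the points $t_n$ by $\big|3/|T|-2\big|<1$. Moreover, as $H\to\infty$,

$$\|S(t_n)\|^2-\|t_n\|^2=3(\|q_n\|^2-\|t_n\|^2)+6\|q_n-t_n\|^2\to-\frac{3E}\mu+6(|T|-1)^2<0.$$

These norms do not depend on $n$, so $S$ is a strict contraction for large $H$. By Kirszbraun's theorem [22], it extends to $\mathbb R^3$ with the same Lipschitz constant. Let $R(x,y)=(|T|x/T,\,y)$ and

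$$G=(0,-\beta)+\tfrac13R\circ(2I+S).$$

Then $G$ has a Lipschitz constant below $1$ and is strongly monotone with modulus $(2\cos(\arg T)-1)/3>0$. Also $G(t_n)=(z^n,H-\mu\beta)$, so

$$\eta_n:=t_n-G(t_n)=((T-1)z^n,\mu\beta)=p_n-\mu G(0),\qquad\langle\eta_n,u_{n+1}\rangle=0.$$

Thus (3) holds with $K=\{x:\langle\eta_n,x\rangle\le0\text{ for all }n\}$, $v_n=0$ and $\nu_n=1$. □

## 5. Numerical Illustration

Table 1 lists exact values of the two thresholds. Condition (1) admits none of these inertial factors.

**Table 1.** The window of Theorem 3.

| $\vartheta$ | $1/3$ | $2/5$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ |
|---|---|---|---|---|---|---|
| $\mu_-(\vartheta)$ | $0$ | $1/81$ | $1/17$ | $2/17$ | $3/19$ | $25/121$ |
| $\mu_+(\vartheta)$ | $1$ | $18/23$ | $1/2$ | $2/7$ | $2/11$ | $1/11$ |
| Window nonempty | yes | yes | yes | yes | yes | no |

For example, let $\vartheta=3/5$. With $\mu=1/5$, the method converges under Assumption 1 for all small stepsizes. Now shorten the second step to $\mu=1/11$, and take $K=\{0\}\subset\mathbb C$ and $\zeta g(x)=\frac{11}{10}|x|$. For $z=e^{i\pi/3}$, formula (9) gives $T=\frac{11}{10}-\frac{\sqrt3}2i$, so $(1-\mu)A=1$. The orbit (10) then runs around a regular hexagon forever.

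## 6. Conclusions

Replacing the feasible set by a half-space changes the stability of an inertial method whose second step is shortened. For constant parameters, it creates the exact lower threshold $\mu_-(\vartheta)$, which is already present in smooth convex minimization. For monotone equilibrium problems and small stepsizes, the bound on inertia can be raised from $1/3$ to $(3+2\sqrt5)/11$ and no further. We have not optimized the stepsize bound $h_0$. For the narrower class of monotone variational inequalities, our results place the supremum of the admissible inertial factors in $[(3+2\sqrt5)/11,\,1)$ and leave its exact value open.
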